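# Vectorizing convex-valued set optimization problems using as few objectives as possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set optimization problem with compact convex values in a fixed convex body $\Omega\subseteq\mathbb R^m$, $m\ge2$, can be replaced, up to an error $\varepsilon$, by a multiobjective problem built from $O(\varepsilon^{-(m-1)})$ linear functionals. We ask how many objectives are needed if each may be an arbitrary function of the image set, chosen once for all problems with values in $\Omega$. For the lower-type, the upper-type and the set less relation, the answer has the order $\varepsilon^{-(m-1)/2}$. If $\Omega$ is a sufficiently tall cylinder, we determine the leading constant up to the sphere covering density of $\mathbb R^{m-1}$, and for $m=2$ and small $\varepsilon$ we obtain the exact number. Both bounds are derived from optimal transport maps. For the lower-type relation our objectives preserve the convexity of the problem. For the other two relations we prove that preserving convexity forces the order $\varepsilon^{-(m-1)}$.

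**Key Words: set-valued optimization, vectorization, multiobjective optimization, order dimension, optimal transport**

**Mathematics subject classifications (MSC 2020): 90C29, 49J53, 52A27, 06A07**

## 1 Introduction

In set optimization with the set approach, feasible points are ranked by comparing their image sets. The usual comparisons are the lower-type less, the upper-type less and the set less relation [15]. The upper-type relation is the one that models robust multiobjective optimization [8]. Since solvers for multiobjective problems are readily available, it is attractive to describe each image set by finitely many numbers and to minimize these numbers instead. The cost of doing so grows with the number of objectives.

Jahn [13] showed that, for convex image sets, the extremal values of all functionals in the dual cone give an exact but infinite dimensional reformulation. Eichfelder and Rocktäschel [10] kept finitely many functionals and proved two guarantees. Weakly minimal solutions of their multiobjective problem are weakly minimal for the set optimization problem. Moreover, approximations of the first solution set are approximations of the second, with an error proportional to the mesh size. In $\mathbb R^m$ this takes $O(\varepsilon^{-(m-1)})$ objectives for the error $\varepsilon$. A different scheme, which adds slack variables, was introduced in [9], and the two are compared in [7]. On the negative side, Zitzler et al. [22] proved that finitely many real-valued indicators cannot characterize dominance between sets exactly. Karzand [14] studies the least number of linear scores for the exact or approximate comparison of vectors under a polyhedral cone.

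In this paper we keep the two guarantees of [10] and drop every restriction on the form of the objectives. *What is then the smallest number of objectives, and are linear functionals the right choice?* Let $d=m-1$, let the image sets lie in a convex body $\Omega$, and let errors be measured in a direction $k^0$. Write $P$ for the projection of $\Omega$ along $k^0$, $Q$ for the base of the dual cone determined by $k^0$, and $\kappa_d$ for the volume of the unit ball of $\mathbb R^d$. The answer is governed by

$$\nu(\varepsilon):=\frac{\sqrt{\operatorname{vol}(P)\operatorname{vol}(Q)}}{\kappa_d}\Big(\frac2\varepsilon\Big)^{d/2}. \tag{1.1}$$

For the lower-type and the upper-type relation, $(\theta_d+o(1))\nu(\varepsilon)$ objectives always suffice, where $\theta_d$ is the sphere covering density. If $\Omega$ is a tall cylinder, then $(1-o(1))\nu(\varepsilon)$ objectives are necessary. For the set less relation both bounds double. Thus, in order of magnitude, the optimal number is the square root of the number used in [10].

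The relations behave differently once convex problems are required to stay convex. For the lower-type relation our construction already has this property. For the other two relations no construction with this property improves on the order $\varepsilon^{-d}$. For the upper-type relation on tall cylinders over ellipsoids, the scheme of [10] is then even optimal in the leading constant. All our lower bounds concern objectives that are fixed for the whole problem class. They do not cover schemes with additional variables such as [9].

Several of the ideas we use have a history elsewhere. The exponent $d/2$ is familiar from the approximation of a convex body by polytopes [3, 5], where the constant $\theta_d$ also occurs [12]. The max-plus finite element method reaches this exponent with quadratic functions [1, 11], and our Proposition 3.2 is essentially that estimate. The lower bounds in [11, 12] concern a prescribed form of approximation, whereas ours must hold for arbitrary order-preserving maps. For this we use the colouring of incomparable pairs from the dimension theory of ordered sets [6, 20]. The use of a transport map is suggested by the volume-maximizing property of its graph [16], and Lemma 3.3 is a labelled variant of the Kolmogorov–Ostrand covering trick [18]. To the best of our knowledge, Theorems 3.5, 3.8 and 3.10 are new.

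Section 2 fixes the setting and defines vectorizations. Section 3 contains the construction, the lower bounds and the results on convexity. Section 4 works out two examples.

## 2 Preliminaries

A convex body is a compact convex set with nonempty interior. The following assumption is used throughout.

**Assumption 2.1** *Let $m=d+1\ge2$, let $C\subseteq\mathbb R^m$ be a closed pointed convex cone, let $k^0\in\operatorname{int}(C)$, and let $\Omega\subseteq\mathbb R^m$ be a convex body. Let $\mathcal K$ denote the family of nonempty compact convex subsets of $\Omega$.*

We choose linear coordinates $y=(z,t)\in\mathbb R^d\times\mathbb R$ with $k^0=(0,1)$. With $\ell_w(z,t):=t+\langle w,z\rangle$ and the dual cone $C^*$ we put

$$P:=\{z\mid (z,t)\in\Omega\text{ for some }t\},\qquad Q:=\{w\mid \ell_w\in C^*\},\qquad V:=\operatorname{vol}(P)\operatorname{vol}(Q).$$

Both $P$ and $Q$ are convex bodies in $\mathbb R^d$. A different choice of coordinates replaces $P$ by some linear image $TP$ and $Q$ by a translate of $T^{-\top}Q$. Hence $V$ and $\nu(\varepsilon)$ do not depend on this choice.

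Every nonzero element of $C^*$ is a positive multiple of some $\ell_w$, $w\in Q$. A point lies in $C$, or in $\operatorname{int}(C)$, exactly if all these functionals are nonnegative, or positive, at it. With

$$\omega:=\max\{|\langle w,z-z'\rangle|\mid w\in Q,\ z,z'\in P\}>0$$

we therefore have

$$z,z'\in P,\quad t'-t>\omega\quad\Longrightarrow\quad (z',t')-(z,t)\in\operatorname{int}(C). \tag{2.1}$$

We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$ and $e$ for the all-ones vector. Inequalities between vectors, including strict ones, hold in every component. For symmetric matrices, $\succeq$ is the semidefinite order.

**Definition 2.2** *For nonempty sets $A,B\subseteq\mathbb R^m$ let*

$$A\preccurlyeq^l B:\Longleftrightarrow B\subseteq A+C,\qquad A\preccurlyeq^u B:\Longleftrightarrow A\subseteq B-C,$$

*and let $A\preccurlyeq^sB$ mean that both relations hold. The relations $\prec^l,\prec^u,\prec^s$ are defined in the same way with $\operatorname{int}(C)$ in place of $C$.*

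Note that $A\preccurlyeq^uB$ is equivalent to $-B\preccurlyeq^l-A$, and likewise for the strict relations.

**Lemma 2.3** *[13, Lemma 2.1], [10, Lemma 3.2] Let Assumption 2.1 hold, let $A,B\subseteq\mathbb R^m$ be nonempty, compact and convex, and put $v_A(w):=\min_{y\in A}\ell_w(y)$. Then $A\preccurlyeq^lB$ if and only if $v_A\le v_B$ on $Q$, and $A\prec^lB$ if and only if $v_A<v_B$ on $Q$.*

For $*\in\{l,u,s\}$, a nonempty set $S$ and a map $F\colon S\to\mathcal K$ we consider

$$\min_{x\in S}F(x)\quad\text{w.r.t. }\preccurlyeq^*. \tag{SOP$^*$}$$

Any map $\Phi=(\varphi_1,\dots,\varphi_N)\colon\mathcal K\to\mathbb R^N$, $N\ge1$, turns this problem into

$$\min_{x\in S}\Phi(F(x))\quad\text{w.r.t. }\mathbb R^N_+. \tag{MOP($\Phi$)}$$

We use the solution concepts of [10, Definition 2.5, Lemma 2.10 and Definition 3.14].

**Definition 2.4** *Let $\varepsilon,\delta\ge0$.*

*(i) A point $\bar x\in S$ is weakly minimal for* (SOP$^*$) *if no $x\in S$ satisfies $F(x)\prec^*F(\bar x)$.*

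*(ii) It is weakly $\varepsilon e$-minimal for* (MOP($\Phi$)) *if no $x\in S$ satisfies $\Phi(F(x))<\Phi(F(\bar x))-\varepsilon e$. For $\varepsilon=0$ it is called weakly minimal.*

*(iii) A set $\mathcal A$ of weakly minimal points of* (SOP$^*$) *is an $(\varepsilon,k^0)$-approximation if for each $x\in S$ some $\bar x\in\mathcal A$ satisfies $F(\bar x)-\varepsilon k^0\preccurlyeq^*F(x)$.*

*(iv) A set $\mathcal A$ of weakly minimal points of* (MOP($\Phi$)) *is a $\delta$-approximation if for each $x\in S$ some $\bar x\in\mathcal A$ satisfies $\Phi(F(\bar x))-\delta e\le\Phi(F(x))$.*

The next definition introduces the quantity we want to determine. It requires no continuity or other regularity.

**Definition 2.5** *Let $\varepsilon>0$. A map $\Phi\colon\mathcal K\to\mathbb R^N$ is a $*$-vectorization with error $\varepsilon$ if for all $A,B\in\mathcal K$*

$$A\prec^*B\ \Longrightarrow\ \Phi(A)<\Phi(B), \tag{V1}$$

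$$\Phi(A)\le\Phi(B)\ \Longrightarrow\ A-\varepsilon k^0\preccurlyeq^*B. \tag{V2}$$

*The least $N$ for which such a map exists is denoted by $N^*(\varepsilon)$.*

These two conditions express exactly the guarantees of [10, Theorems 3.6 and 3.15] when the multiobjective problem is solved without error.

**Proposition 2.6** *Let Assumption 2.1 hold. A map $\Phi$ is a $*$-vectorization with error $\varepsilon$ if and only if the following statements hold for all $S$ and $F$.*

*(i) Each weakly minimal point of* (MOP($\Phi$)) *is weakly minimal for* (SOP$^*$).

*(ii) Each $0$-approximation of* (MOP($\Phi$)) *is an $(\varepsilon,k^0)$-approximation of* (SOP$^*$).

*Proof.* Condition (V1) gives (i), and (i) together with (V2) gives (ii). For the converse take $S=\{1,2\}$, $F(1)=A$ and $F(2)=B$. If $A\prec^*B$, then by (i) the point $2$ is not weakly minimal for (MOP($\Phi$)), so $\Phi(A)<\Phi(B)$. If $\Phi(A)\le\Phi(B)$, then $\{1\}$ is a $0$-approximation, and (ii) gives $A-\varepsilon k^0\preccurlyeq^*B$. □

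A map $F$ on a convex set $S$ is called *$*$-convex* if $F(\lambda x+(1-\lambda)x')\preccurlyeq^*\lambda F(x)+(1-\lambda)F(x')$ for all $x,x'\in S$ and $\lambda\in[0,1]$. We say that a $*$-vectorization $\Phi$ *preserves convexity* if $\Phi\circ F$ has convex components for every $*$-convex $F$. This holds if each $\varphi_i$ is monotone with respect to $\preccurlyeq^*$ and convex with respect to Minkowski combinations. Conversely, the choice $F(\lambda)=\lambda A+(1-\lambda)B$ shows that preserving convexity forces each $\varphi_i$ to be at least *quasiconvex*, that is,

$$\varphi_i(\lambda A+(1-\lambda)B)\le\max\{\varphi_i(A),\varphi_i(B)\}\quad\text{for all }A,B\in\mathcal K,\ \lambda\in[0,1].$$

**Definition 2.7** *A transport potential on a convex body $P'\subseteq\mathbb R^d$ is a continuous convex function $f\colon P'\to\mathbb R$ which is of class $C^2$ on $\operatorname{int}(P')$ and satisfies there*

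$$-\nabla f(z)\in Q,\qquad\det\nabla^2f(z)=\operatorname{vol}(Q)/\operatorname{vol}(P').$$

In particular, the Hessian of a transport potential is positive definite. We rely on two known results. The first combines Brenier's theorem with Caffarelli's interior regularity theorem for the uniform probability measures on $P'$ and $-Q$. The potential extends continuously to the boundary because its gradient is bounded.

**Proposition 2.8** *(i) [2, 4], [21, Theorem 4.14] Every convex body $P'\subseteq\mathbb R^d$ has a transport potential.*

*(ii) [17, 19] Let $K\subseteq\mathbb R^d$ be a convex body and $E$ an ellipsoid. As $r\downarrow0$, the least number of translates of $rE$ that cover $K$ is $(\theta_d+o(1))\operatorname{vol}(K)/\operatorname{vol}(rE)$. Here $\theta_1=1$, $\theta_2=2\pi/\sqrt{27}$, and $1\le\theta_d\le d\ln d+d\ln\ln d+5d$ for $d\ge3$.*

For the precise lower bounds, $\Omega$ has to leave enough room in the direction $k^0$.

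**Definition 2.9** *The body $\Omega$ is a tall cylinder if $\Omega=P\times I$ for an interval $I$ of length at least $6\omega$. It is $l$-admissible if it contains the graph of a transport potential on $P$, it is $u$-admissible if $-\Omega$ is $l$-admissible, and it is $s$-admissible if it is a tall cylinder.*

The values of a transport potential on $P$ or $-P$ differ by at most $\omega$, and constants may be added to it. Hence a tall cylinder is admissible for all three relations.

## 3 Vectorizations with the least number of objectives

We begin with two reductions. A map $\Phi$ is an $l$-vectorization for $-\Omega$ if and only if $A\mapsto-\Phi(-A)$ is a $u$-vectorization for $\Omega$ with the same error. Also, the components of an $l$-vectorization and a $u$-vectorization together form an $s$-vectorization. Indicating the body by a subscript, we obtain

$$N^u_\Omega(\varepsilon)=N^l_{-\Omega}(\varepsilon),\qquad N^s_\Omega(\varepsilon)\le N^l_\Omega(\varepsilon)+N^u_\Omega(\varepsilon). \tag{3.1}$$

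Since $\Omega$ and $-\Omega$ have the same value of $V$, it suffices to construct $l$-vectorizations.

### 3.1 A nonlinear multiobjective subproblem

For a continuous convex function $q\colon P\to\mathbb R$ we define

$$\varphi_q(A):=\min\{t+q(z)\mid (z,t)\in A+C,\ z\in P\},\qquad A\in\mathcal K.$$

This is the optimal value of a convex problem. For $q=\langle w,\cdot\rangle$ with $w\in Q$ it equals $v_A(w)$, so linear functions $q$ give the objectives of [10] up to scaling. We further put

$$\hat q(w):=\max_{z\in P}\big(\langle w,z\rangle-q(z)\big),\qquad G_q(z,w):=q(z)+\hat q(w)-\langle w,z\rangle\ge0.$$

Continuous convex functions $q_1,\dots,q_N$ on $P$ are called an *$\varepsilon$-cover* if $\min_iG_{q_i}(z,w)\le\varepsilon$ for all $(z,w)\in P\times Q$. The next theorem shows that such a family gives the analogues of [10, Theorems 3.6, 3.12 and 3.15].

**Theorem 3.1** *Let Assumption 2.1 hold, let $q_1,\dots,q_N$ be an $\varepsilon$-cover, and let $\Phi=(\varphi_{q_1},\dots,\varphi_{q_N})$.*

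*(i) $\Phi$ is an $l$-vectorization with error $\varepsilon$, and it preserves convexity.*

*(ii) Every $\delta$-approximation of* (MOP($\Phi$)) *is an $(\varepsilon+\delta,k^0)$-approximation of* (SOP$^l$).

*(iii) Every weakly minimal point of* (SOP$^l$) *is weakly $\varepsilon e$-minimal for* (MOP($\Phi$)).

*Proof.* Each $\varphi_q$ is monotone with respect to $\preccurlyeq^l$. It is convex because $q$, $P$ and $C$ are convex. If $A\prec^lB$, then Lemma 2.3 and the compactness of $Q$ give $\eta>0$ with $B-\eta k^0\subseteq A+C$. Hence $\varphi_q(A)\le\varphi_q(B)-\eta$, which proves (V1).

Next we show that for all $\delta\in\mathbb R$

$$\Phi(A)\le\Phi(B)+\delta e\ \Longrightarrow\ A-(\varepsilon+\delta)k^0\preccurlyeq^lB. \tag{3.2}$$

Let $y=(z,t)\in B$ and $w\in Q$, and choose $q=q_i$ with $G_q(z,w)\le\varepsilon$. Every $(z',t')\in A+C$ with $z'\in P$ satisfies $t'+q(z')\ge\ell_w(z',t')-\hat q(w)\ge v_A(w)-\hat q(w)$. Therefore

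$$v_A(w)-\hat q(w)\le\varphi_q(A)\le\varphi_q(B)+\delta\le t+q(z)+\delta,$$

and so $v_A(w)\le\ell_w(y)+\varepsilon+\delta$. Minimizing over $y\in B$ and applying Lemma 2.3 gives (3.2).

The case $\delta=0$ is (V2), and the case $\delta\ge0$ gives (ii). If $\Phi(F(x))<\Phi(F(\bar x))-\varepsilon e$, then (3.2) applies with some $\delta<-\varepsilon$ and yields $F(x)\prec^lF(\bar x)$. This proves (iii). □

Property (3.2), and with it (ii) and (iii), passes to the $u$- and $s$-vectorizations obtained as in (3.1). Convexity does not pass to them in general, and we return to this in Section 3.4.

Quadratic functions already give covers of size $O(\varepsilon^{-d/2})$.

**Proposition 3.2** *Let Assumption 2.1 hold and let $\alpha,\varepsilon>0$. If the balls with centres $c^1,\dots,c^N$ and radius $\sqrt{2\alpha\varepsilon}$ cover $Q-\alpha P$, then the functions $q_i(z)=\frac\alpha2\|z\|^2+\langle c^i,z\rangle$ form an $\varepsilon$-cover. For $d=1$ there is an $\varepsilon$-cover of size $\lceil\nu(\varepsilon)\rceil$.*

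*Proof.* We have $\hat q_i(w)\le\|w-c^i\|^2/(2\alpha)$ and hence $G_{q_i}(z,w)\le\|w-\alpha z-c^i\|^2/(2\alpha)$. For $d=1$ take $\alpha=\operatorname{vol}(Q)/\operatorname{vol}(P)$. Then $Q-\alpha P$ is an interval of length $2\operatorname{vol}(Q)$, and $\operatorname{vol}(Q)/\sqrt{2\alpha\varepsilon}=\sqrt{V/(2\varepsilon)}=\nu(\varepsilon)$. □

### 3.2 Choosing the objectives by optimal transport

For $d\ge2$ the sets $P$ and $Q$ may have very different shapes, and then $Q-\alpha P$ is unnecessarily large. We therefore replace the quadratic function by a transport potential $f$, so that $Q-\alpha P$ is replaced by $Q-\nabla f(P)\subseteq2Q$.

The balls then become ellipsoids of constant volume whose shape depends on $z$. An economical covering needs centres that vary with $z$, and these centres must be gradients, since they arise by differentiating the functions $q_i$. The next two lemmas show that this constraint costs nothing asymptotically. A *box* is a product of $d$ compact, possibly degenerate, intervals.

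**Lemma 3.3** *Let $Z\subseteq\mathbb R^d$ be a box, $M\in\mathbb N$ and $\delta>0$. There are $M+d$ finite families of boxes with edges of length at most $\delta$, each box carrying a label in $\{1,\dots,M\}$, such that*

*(i) the boxes within each family are pairwise disjoint, and*

*(ii) for each $j$, the boxes with label $j$, taken from all families, cover $Z$.*

*Proof.* Start with $M$ families, where the $j$-th consists of the single box $Z$ with label $j$. For $a=1,\dots,d$ we add one family and shorten all edges in direction $a$, keeping (i) and (ii).

At the beginning of step $a$ there are $n=M+a-1$ families. The intervals

$$I_{i,p}:=\Big[\delta\big(p+\tfrac in\big),\ \delta\big(p+\tfrac in+\tfrac1{2n}\big)\Big],\qquad i=1,\dots,n,\quad p\in\mathbb Z,$$

are pairwise disjoint. Let $J_{i,p}$ be the closure of the gap between $I_{i,p}$ and $I_{i,p+1}$. Replace each box $X$ of family $i$ by the nonempty pieces $X\cap\{z\mid z_a\in J_{i,p}\}$, and put the nonempty pieces $X\cap\{z\mid z_a\in I_{i,p}\}$ into a new family $n+1$. All pieces inherit the label of $X$.

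Property (ii) is preserved, and the old families still satisfy (i). Two pieces in the new family either belong to different intervals $I_{i,p}$ or come from disjoint boxes of one old family. Hence they are disjoint. Finally, all edges in direction $a$ now have length at most $\delta$. □

**Lemma 3.4** *Let $H$ be a continuous map from $P$ to the symmetric positive definite matrices with constant determinant $\Delta$. Put $E_z:=H(z)^{1/2}\mathbb B$ and let $\rho>\theta_d/(\kappa_d\sqrt\Delta)$. Then there are $\lambda\in(0,1)$, a lattice $\Gamma\subseteq\mathbb R^d$ and $\psi_1,\dots,\psi_p\in C^\infty(\mathbb R^d)$ with $p\le\rho\det\Gamma$ such that*

$$\bigcup_{i=1}^p\big(\Gamma+\nabla\psi_i(z)+\lambda E_z\big)=\mathbb R^d\qquad\text{for all }z\in P. \tag{3.3}$$

*Proof.* Choose $\lambda\in(0,1)$ and $M\in\mathbb N$ with

$$\frac{M+d}{M}\cdot\frac{\theta_d}{\lambda^{2d}\kappa_d\sqrt\Delta}<\rho.$$

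For $\bar z\in P$, the set $U(\bar z):=\{z\in P\mid\lambda E_{\bar z}\subseteq\operatorname{int}(E_z)\}$ is relatively open and contains $\bar z$. By compactness and Lebesgue's number lemma there are a finite set $P_0\subseteq P$ and $\delta>0$ with the following property: for each box $X$ with edges at most $\delta$, the set $X\cap P$ lies in some $U(\bar z)$, $\bar z\in P_0$.

By Proposition 2.8(ii), for sufficiently large $R$ there is an integer $n$ with $(M+d)n\le\rho MR^d$ such that, for each $\bar z\in P_0$, the cube $[0,R]^d$ can be covered by $n$ translates of $\lambda^2E_{\bar z}$. Put

$$\Gamma:=MR\,\mathbb Z\times(R\,\mathbb Z)^{d-1},\qquad W_j:=[(j-1)R,jR]\times[0,R]^{d-1},\quad j=1,\dots,M.$$

Apply Lemma 3.3 to a box containing $P$, and discard the boxes that miss $P$. For each remaining box $X$, with label $j$ say, we can choose points $c^1_X,\dots,c^n_X$ such that

$$W_j\subseteq\bigcup_{b=1}^n(c^b_X+\lambda E_z)\qquad\text{for all }z\in X\cap P.$$

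The boxes of one family are finitely many disjoint compact sets. So for each family and each $b\in\{1,\dots,n\}$ there is a smooth function that equals $\langle c^b_X,\cdot\rangle$ in a neighbourhood of each box $X$ of that family. This gives $p=(M+d)n\le\rho\det\Gamma$ functions $\psi_i$.

Every $z\in P$ lies in a box with label $j$, for each $j$. Hence the sets $\nabla\psi_i(z)+\lambda E_z$ cover $W_1\cup\dots\cup W_M$. The $\Gamma$-translates of this union cover $\mathbb R^d$, which proves (3.3). □

**Theorem 3.5** *Let Assumption 2.1 hold. As $\varepsilon\downarrow0$, there are $\varepsilon$-covers of size at most $(\theta_d+o(1))\,\nu(\varepsilon)$.*

*Proof.* Fix a convex body $P'$ with $P\subseteq\operatorname{int}(P')$ and a transport potential $f$ on $P'$. Then $H:=\nabla^2f$ is continuous and positive definite on $P$, with determinant $\Delta=\operatorname{vol}(Q)/\operatorname{vol}(P')$. Fix $\rho>\theta_d/(\kappa_d\sqrt\Delta)$, take $\lambda,\Gamma,\psi_1,\dots,\psi_p$ from Lemma 3.4, and put

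$$R_0:=\max_{z\in P,\ 1\le i\le p}\big(\|\nabla\psi_i(z)\|+\|H(z)^{1/2}\|\big).$$

None of these objects depends on $\varepsilon$. With $r:=\sqrt{2\varepsilon}$ we consider the functions

$$q_{\gamma,i}(z):=f(z)+r\langle\gamma,z\rangle+r\psi_i(z),\qquad\gamma\in\Gamma_r:=\Gamma\cap\big(\tfrac2rQ+R_0\mathbb B\big),\quad i=1,\dots,p.$$

Their number is

$$p\,|\Gamma_r|\le(1+o(1))\,\rho\,(2/r)^d\operatorname{vol}(Q). \tag{3.4}$$

Their Hessians are $H+r\nabla^2\psi_i$. So there is $\mu>0$ with $\nabla^2q_{\gamma,i}\succeq\mu I$ on $P$ for all $\gamma$, all $i$ and all small $r$. In particular, these functions are convex.

Let $(z,w)\in P\times Q$. Since $Q$ is convex, $w-\nabla f(z)\in Q+Q=2Q$. By (3.3) we can write

$$\tfrac1r\big(w-\nabla f(z)\big)=\gamma+\nabla\psi_i(z)+v\qquad\text{with }\gamma\in\Gamma,\ v\in\lambda E_z.$$

Then $\gamma\in\Gamma_r$, and $q:=q_{\gamma,i}$ satisfies $w=\nabla q(z)+rv$. Let $z+\xi\in P$ attain the maximum that defines $\hat q(w)$. Taylor's formula gives a point $\zeta\in[z,z+\xi]$ with

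$$0\le G_q(z,w)=\langle w,\xi\rangle-q(z+\xi)+q(z)=r\langle v,\xi\rangle-\tfrac12\langle\nabla^2q(\zeta)\xi,\xi\rangle.$$

It follows that $\|\xi\|\le2rR_0/\mu$. As $H$ is uniformly continuous and uniformly positive definite on $P$, we get $\nabla^2q(\zeta)\succeq\lambda^2H(z)$ once $r$ is below a threshold that does not depend on $(z,w)$. With $\tau:=\|H(z)^{1/2}\xi\|$ we have $\langle v,\xi\rangle\le\lambda\tau$, and thus

$$G_q(z,w)\le r\lambda\tau-\tfrac12\lambda^2\tau^2\le\tfrac12r^2=\varepsilon.$$

So the functions $q_{\gamma,i}$ form an $\varepsilon$-cover for all small $\varepsilon$. Since $(2/r)^d=(2/\varepsilon)^{d/2}$, the assertion follows from (3.4) by taking $\rho$ arbitrarily close to $\theta_d/(\kappa_d\sqrt\Delta)$ and $\operatorname{vol}(P')$ arbitrarily close to $\operatorname{vol}(P)$. □

### 3.3 Lower bounds for arbitrary objectives

Let $\Phi$ be a $*$-vectorization with error $\varepsilon$. We call $(A,B)\in\mathcal K\times\mathcal K$ a *test* if $A-\varepsilon k^0\not\preccurlyeq^*B$. By (V2), every test is *detected* by some objective $i$, in the sense that $\varphi_i(B)<\varphi_i(A)$.

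Two tests $(A,B)$ and $(A',B')$ *clash* if $A\prec^*B'$ and $A'\prec^*B$. No objective detects two clashing tests, since (V1) would then give

$$\varphi_i(B)<\varphi_i(A)<\varphi_i(B')<\varphi_i(A')<\varphi_i(B). \tag{3.5}$$

For a transport potential $f$ put $D_f(z',z):=f(z')-f(z)-\langle\nabla f(z),z'-z\rangle$. Let $\mathcal G(f,\varepsilon)$ be the graph on the interior of the domain of $f$ in which $z$ and $z'$ are adjacent if $D_f(z',z)\ge\varepsilon$ and $D_f(z,z')\ge\varepsilon$. Its chromatic number is denoted by $\chi(f,\varepsilon)$.

**Lemma 3.6** *Let Assumption 2.1 hold, let $\varepsilon'>\varepsilon>0$, and let $f$ and $f^-$ be transport potentials on $P$ and $-P$, respectively.*

*(i) If $\Omega$ contains the graph of $f$, then $N^l(\varepsilon)\ge\chi(f,\varepsilon')$.*

*(ii) If $\Omega$ is a tall cylinder and both $\mathcal G(f,\varepsilon')$ and $\mathcal G(f^-,\varepsilon')$ have an edge, then $N^s(\varepsilon)\ge\chi(f,\varepsilon')+\chi(f^-,\varepsilon')$.*

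*Proof.* For (i), choose $y^0\in\operatorname{int}(\Omega)$ and $\lambda\in(0,1)$ with $\lambda\varepsilon'>\varepsilon$. Then choose $\eta\in(0,\lambda\varepsilon'-\varepsilon)$ with $y^0+\frac{\eta}{1-\lambda}k^0\in\Omega$. For $z\in\operatorname{int}(P)$ put

$$a_z:=\lambda(z,f(z))+(1-\lambda)y^0\in\Omega,\qquad b_z:=a_z+\eta k^0\in\Omega,\qquad w_z:=-\nabla f(z)\in Q.$$

Then $\ell_{w_z}(a_{z'}-a_z)=\lambda D_f(z',z)$. For each non-isolated vertex $z$ of $\mathcal G(f,\varepsilon')$, let $A_z$ be the closed convex hull of the points $a_{z'}$ with $z'$ adjacent to $z$, and let $B_z:=\{b_z\}$. We have

$$v_{A_z}(w_z)\ge\ell_{w_z}(a_z)+\lambda\varepsilon'>\ell_{w_z}(b_z)+\varepsilon, \tag{3.6}$$

so $(A_z,B_z)$ is a test by Lemma 2.3.

If $z$ and $z'$ are adjacent, then $a_{z'}\in A_z$ and $a_z\in A_{z'}$. Hence $A_z\prec^lB_{z'}$ and $A_{z'}\prec^lB_z$, so the two tests clash. Colour $z$ by an objective that detects its test, and colour isolated vertices arbitrarily. By (3.5) this is a proper colouring, which proves (i).

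For (ii) we may assume $\Omega=P\times[0,h]$ with $h\ge6\omega$. Fix $z^0\in P$ and put

$$y^-:=(z^0,0),\quad\Omega_1:=P\times[\tfrac43\omega,\tfrac73\omega],\quad\Omega_2:=P\times[\tfrac{11}3\omega,\tfrac{14}3\omega],\quad y^+:=(z^0,6\omega).$$

By (2.1), the difference between a point of a later and a point of an earlier member of this list lies in $\operatorname{int}(C)$.

After adding a constant to $f$, carry out the construction from (i) inside $\Omega_1$, and replace $B_z$ by the segment $[b_z,y^+]$. By (3.6) the resulting pairs are tests for $*=s$. We call them lower tests. For adjacent $z,z'$ we have

$$B_{z'}\subseteq b_{z'}+C\subseteq A_z+\operatorname{int}(C),\qquad A_z\subseteq y^+-\operatorname{int}(C),$$

so $A_z\prec^sB_{z'}$. Thus adjacent vertices again give clashing tests. Since the graph has an edge, isolated vertices need no additional colour. So detecting all lower tests takes at least $\chi(f,\varepsilon')$ objectives.

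Now apply the same construction to $-\Omega_2$, $f^-$ and $-y^-$ in place of $\Omega_1$, $f$ and $y^+$, and replace each resulting pair $(\tilde A,\tilde B)$ by $(-\tilde B,-\tilde A)$. This reflection preserves tests and clashes for $*=s$. Detecting all of these upper tests takes at least $\chi(f^-,\varepsilon')$ objectives.

A lower test $(A,B)$ has $A\subseteq\Omega_1$ and $B=[b,y^+]$ with $b\in\Omega_1$. An upper test $(A',B')$ has $A'=[y^-,b']$ with $b'\in\Omega_2$, and $B'\subseteq\Omega_2$. Hence $A\prec^sB'$. Moreover, $B\subseteq y^-+\operatorname{int}(C)$ and $A'\subseteq y^+-\operatorname{int}(C)$, so $A'\prec^sB$. Every lower test therefore clashes with every upper test, and the two groups of objectives are disjoint. □

**Lemma 3.7** *Let Assumption 2.1 hold and let $f$ be a transport potential on $P$ or on $-P$. Then $\liminf_{\varepsilon\downarrow0}\chi(f,\varepsilon)/\nu(\varepsilon)\ge1$. For $d=1$ we have $\chi(f,\varepsilon)\ge\nu(\varepsilon)$ for all $\varepsilon>0$.*

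*Proof.* It suffices to treat $P$. Put $H:=\nabla^2f$ and $\Delta:=\operatorname{vol}(Q)/\operatorname{vol}(P)$. Fix a convex body $X\subseteq\operatorname{int}(P)$, a number $\lambda\in(0,1)$, and $\mu>0$ with $H\succeq\mu I$ on $X$.

Let $T\neq\emptyset$ be the intersection of $X$ with a colour class of a proper colouring. For $z,z'\in T$ one of the values $D_f(z',z)$ and $D_f(z,z')$ is less than $\varepsilon$. By Taylor's formula,

$$\|H(\zeta)^{1/2}(z-z')\|<\sqrt{2\varepsilon}\qquad\text{for some }\zeta\in[z,z'].$$

In particular, $\operatorname{diam}(T)\le\sqrt{2\varepsilon/\mu}$. Fix $\bar z\in T$. If $\varepsilon$ is below a threshold depending only on $f$, $X$ and $\lambda$, then $H\succeq\lambda^2H(\bar z)$ on $\operatorname{conv}(T)$. So $H(\bar z)^{1/2}\operatorname{cl}(T)$ has diameter at most $\sqrt{2\varepsilon}/\lambda$. By the isodiametric inequality, a compact set of diameter at most $D$ has volume at most $\kappa_d(D/2)^d$. Hence

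$$\sqrt\Delta\,\operatorname{vol}(\operatorname{cl}(T))\le\kappa_d\lambda^{-d}(\varepsilon/2)^{d/2}.$$

The sets $T$ cover $X$, and $\sqrt\Delta\operatorname{vol}(P)=\sqrt V$. Therefore $\chi(f,\varepsilon)\ge\lambda^d\,\nu(\varepsilon)\operatorname{vol}(X)/\operatorname{vol}(P)$ for small $\varepsilon$. Letting $\lambda\uparrow1$ and $\operatorname{vol}(X)\uparrow\operatorname{vol}(P)$ proves the first claim.

For $d=1$ we have $D_f(z',z)=\frac\Delta2(z'-z)^2$. Each colour class then lies in an interval of length $\sqrt{2\varepsilon/\Delta}=\operatorname{vol}(P)/\nu(\varepsilon)$, which proves the second claim. □

Combining the two sides gives the main theorem.

**Theorem 3.8** *Let Assumption 2.1 hold, let $*\in\{l,u,s\}$, and put $c_l=c_u=1$ and $c_s=2$.*

*(i) The number $N^*(\varepsilon)$ has the exact order $\varepsilon^{-d/2}$ as $\varepsilon\downarrow0$, and*

$$\limsup_{\varepsilon\downarrow0}\frac{N^*(\varepsilon)}{\nu(\varepsilon)}\le c_*\theta_d.$$

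*For $*=l$ this upper bound is achieved by vectorizations that preserve convexity.*

*(ii) If $\Omega$ is $*$-admissible, in particular if it is a tall cylinder, then*

$$\liminf_{\varepsilon\downarrow0}\frac{N^*(\varepsilon)}{\nu(\varepsilon)}\ge c_*.$$

*(iii) If $\Omega$ is $*$-admissible and $m=2$, then*

$$N^*(\varepsilon)=c_*\Big\lceil\sqrt{V/(2\varepsilon)}\,\Big\rceil\qquad\text{for all }0<\varepsilon<V/2.$$

*Proof.* The upper bound in (i) and the statement on convexity follow from Theorems 3.1 and 3.5 and from (3.1). Statement (ii) follows from Lemma 3.6 with $\varepsilon'=\varepsilon(1+\varepsilon)$, Lemma 3.7 and (3.1). Here the graphs have edges for small $\varepsilon$, since their chromatic numbers tend to infinity.

Every convex body $\Omega$ contains a set $y^0+\sigma(P\times[0,6\omega])$ with $\sigma>0$, and this set is a tall cylinder over its own base. A vectorization for $\Omega$ restricts to one for this cylinder. So (ii) gives the lower bound of order $\varepsilon^{-d/2}$ in (i).

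In (iii) the upper bound follows from Proposition 3.2, Theorem 3.1 and (3.1). For the lower bound note that $\nu(\varepsilon)>1$, and choose $\varepsilon'>\varepsilon$ with $\lceil\nu(\varepsilon')\rceil=\lceil\nu(\varepsilon)\rceil$. By Lemma 3.7 both chromatic numbers in Lemma 3.6 are at least $\lceil\nu(\varepsilon)\rceil\ge2$. That lemma and (3.1) complete the proof. □

Read as bounds on the smallest error attainable with $N$ objectives, (i) and (ii) differ asymptotically by the factor $\theta_d^{2/d}$. This factor equals $1$ for $m=2$, is less than $1.21$ for $m=3$, and tends to $1$ as $m\to\infty$.

### 3.4 Preserving convexity

The reflection in (3.1) turns convex objectives into concave ones. We now show that for the upper-type and the set less relation the loss of convexity cannot be avoided.

Let $N^*_{\rm qc}(\varepsilon)$ be the least number of objectives of a $*$-vectorization with error $\varepsilon$ and quasiconvex components. Let $N^*_{\rm lin}(\varepsilon)$ be the corresponding number for the scheme of [10]. Its components are $\min_A\ell_w$ for $*=l$, $\max_A\ell_w$ for $*=u$, and of either kind for $*=s$, always with $w\in Q$. This scheme preserves convexity. So the least number of objectives that preserve convexity lies between $N^*_{\rm qc}(\varepsilon)$ and $N^*_{\rm lin}(\varepsilon)$.

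The key step extracts one linear functional from each quasiconvex objective.

**Lemma 3.9** *Let Assumption 2.1 hold, let $\Omega$ be a tall cylinder, and let $*\in\{u,s\}$, $0<\varepsilon\le\omega$ and $z^0\in P$. Suppose that there is a $*$-vectorization with error $\varepsilon$ and $N$ quasiconvex components. Then there are $w^1,\dots,w^N\in Q$ such that for each $w\in Q$ some index $i$ satisfies*

$$\langle w^i-w,z-z^0\rangle\le\varepsilon\qquad\text{for all }z\in P. \tag{3.7}$$

*Proof.* We may assume $\Omega=P\times[0,h]$ with $h\ge6\omega$. Let $\varepsilon'\in(\varepsilon,2\omega)$, and put $y^-:=(z^0,0)$, $a:=(z^0,4\omega)$, $A:=[y^-,a]$ and

$$B_w:=\{(z,\ 4\omega-\varepsilon'-\langle w,z-z^0\rangle)\mid z\in P\},\qquad w\in Q.$$

The last coordinate of each point of $B_w$ lies in $(\omega,5\omega)$. Hence $B_w\in\mathcal K$, and $B_w\subseteq y^-+\operatorname{int}(C)$ by (2.1). On $B_w$ the functional $\ell_w$ has the constant value $\ell_w(a)-\varepsilon'$. Thus $a-\varepsilon k^0\notin B_w-C$, and $(A,B_w)$ is a test. Consequently the sets $W_i:=\{w\in Q\mid\varphi_i(B_w)<\varphi_i(A)\}$ cover $Q$.

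We claim that $K_i:=\operatorname{conv}\bigcup_{w\in W_i}B_w$ does not meet $a+\operatorname{int}(C)$. Otherwise some finite convex combination $B=\sum_j\lambda_jB_{w_j}\in\mathcal K$ with $w_j\in W_i$ meets $a+\operatorname{int}(C)$. Then

$$A\subseteq a-C\subseteq B-\operatorname{int}(C),\qquad B\subseteq y^-+\operatorname{int}(C)\subseteq A+\operatorname{int}(C),$$

so $A\prec^*B$. Now (V1) and quasiconvexity give the contradiction

$$\varphi_i(A)<\varphi_i(B)\le\max_j\varphi_i(B_{w_j})<\varphi_i(A).$$

If $W_i\neq\emptyset$, we can therefore separate $K_i$ from $a+\operatorname{int}(C)$. The separating functional is bounded below on $C$ and so belongs to $C^*$. After scaling we obtain $w^i\in Q$ with $\ell_{w^i}\le\ell_{w^i}(a)$ on $K_i$. Evaluated on $B_w$ for $w\in W_i$, this is (3.7) with $\varepsilon'$ in place of $\varepsilon$. If $W_i=\emptyset$, choose $w^i\in Q$ arbitrarily.

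Finally, let $\varepsilon'\downarrow\varepsilon$ along a sequence for which $(w^1,\dots,w^N)$ converges in $Q^N$. For each $w\in Q$ some index $i$ works infinitely often, so the limit satisfies (3.7). □

Below, $K^\circ:=\{v\mid\langle v,z\rangle\le1\text{ for all }z\in K\}$ denotes the polar of a set $K$.

**Theorem 3.10** *Let Assumption 2.1 hold.*

*(i) For $*\in\{u,s\}$, both $N^*_{\rm qc}(\varepsilon)$ and $N^*_{\rm lin}(\varepsilon)$ have the exact order $\varepsilon^{-d}$ as $\varepsilon\downarrow0$. If $\Omega$ is a tall cylinder, $0<\varepsilon\le\omega$ and $z^0\in\operatorname{int}(P)$, then*

$$N^*_{\rm qc}(\varepsilon)\ge\frac{\operatorname{vol}(Q)}{\operatorname{vol}((P-z^0)^\circ)}\,\varepsilon^{-d}.$$

*(ii) If $\Omega$ is a tall cylinder and $0<\varepsilon\le\omega$, then $N^u_{\rm lin}(m\varepsilon)\le N^u_{\rm qc}(\varepsilon)$. If $P$ is centrally symmetric, then $m\varepsilon$ can be replaced by $2\varepsilon$.*

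*(iii) If $\Omega$ is a tall cylinder and $P$ is an ellipsoid, then*

$$\lim_{\varepsilon\downarrow0}\varepsilon^dN^u_{\rm qc}(\varepsilon)=\lim_{\varepsilon\downarrow0}\varepsilon^dN^u_{\rm lin}(\varepsilon)=\frac{\theta_dV}{\kappa_d^2}.$$

*Proof.* We first give a criterion for the linear scheme. Let $W\subseteq Q$ be finite, and suppose that

$$\forall (z,w)\in P\times Q\ \ \exists w'\in W\ \ \forall z'\in P\colon\quad\langle w'-w,z'-z\rangle\le\varepsilon. \tag{3.8}$$

Then $\Lambda(A):=(\max_A\ell_{w'})_{w'\in W}$ is a $u$-vectorization with error $\varepsilon$. Indeed, (V1) follows from Lemma 2.3 by reflection. Let $\Lambda(A)\le\Lambda(B)$, $a=(z,t)\in A$ and $w\in Q$. Choose $w'$ by (3.8), and choose $b=(z',t')\in B$ with $\ell_{w'}(a)\le\ell_{w'}(b)$. Then $\ell_w(a-b)\le\langle w'-w,z'-z\rangle\le\varepsilon$. So $\max_A\ell_w-\varepsilon\le\max_B\ell_w$ for all $w\in Q$, which gives (V2).

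For (i), any $\varepsilon/\operatorname{diam}(P)$-net of $Q$ satisfies (3.8), both for $P$ and for $-P$. With the reductions leading to (3.1) this gives $N^*_{\rm lin}(\varepsilon)=O(\varepsilon^{-d})$. On a tall cylinder, Lemma 3.9 says that the sets $w^i-\varepsilon(P-z^0)^\circ$ cover $Q$, which gives the displayed bound. For general $\Omega$ we restrict to a tall cylinder contained in it.

For (ii), apply Lemma 3.9 with the centroid $z^0$ of $P$. The classical Minkowski–Radon inequality gives $z^0-P\subseteq d(P-z^0)$. So (3.7) implies

$$\langle w^i-w,z'-z\rangle=\langle w^i-w,z'-z^0\rangle+\langle w^i-w,z^0-z\rangle\le(1+d)\varepsilon$$

for all $z,z'\in P$. This is (3.8) with $m\varepsilon$. If $P$ is centrally symmetric, then $z^0-P=P-z^0$, and we get $2\varepsilon$.

For (iii), choose the coordinate $z$ so that $P=z^0+\mathbb B$. Then $\operatorname{vol}(Q)=V/\kappa_d$. Let $n(\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $Q$. Proposition 2.8(ii) gives $\varepsilon^dn(\varepsilon)\to\theta_dV/\kappa_d^2$, and Lemma 3.9 gives $N^u_{\rm qc}(\varepsilon)\ge n(\varepsilon)$ for $\varepsilon\le\omega$.

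It remains to find $W$ with (3.8) and $|W|\le n(\varepsilon)+O(\varepsilon^{1-d})$. Take those centres of an optimal covering that lie in $Q$. Add an $\varepsilon/2$-net of the set of points of $Q$ within distance $2\varepsilon$ of its boundary, which takes $O(\varepsilon^{1-d})$ points. If $w$ lies in this boundary layer, a nearest point of the net satisfies the inequality in (3.8), since $\operatorname{diam}(P)=2$.

Otherwise put $\xi:=z-z^0\in\mathbb B$. Then $w+\varepsilon\xi\in Q$, so some centre $w'$ satisfies $\|w'-w-\varepsilon\xi\|\le\varepsilon$. Since $\|w'-w\|\le2\varepsilon$, this centre lies in $Q$ and hence in $W$. For $v:=(w'-w)/\varepsilon$ we have $\|v-\xi\|\le1$, and therefore

$$\|v\|\le\tfrac12(1+\|v\|^2)\le1+\langle v,\xi\rangle.$$

Thus $\max_{z'\in P}\langle v,z'-z\rangle=\|v\|-\langle v,\xi\rangle\le1$, which is (3.8). □

By reflection, $N^l_{\rm lin}(\varepsilon)$ also has the exact order $\varepsilon^{-d}$. Hence, for every convex body $\Omega$, the least number of objectives has the following order.

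| permitted objectives | $*=l$ | $*=u$ | $*=s$ |
|---|---|---|---|
| linear, as in [10] | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |
| convexity preserving | $\varepsilon^{-d/2}$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |
| arbitrary | $\varepsilon^{-d/2}$ | $\varepsilon^{-d/2}$ | $\varepsilon^{-d/2}$ |

## 4 Examples

The first example uses the cone and the direction from the numerical section of [10].

**Example 4.1** Let $C=\mathbb R^2_+$ and $k^0=\frac1{\sqrt2}(1,1)^\top$, and let $\Omega$ be the disc of radius $L$ about the origin. In the coordinates $z=(y_1-y_2)/\sqrt2$ and $t=(y_1+y_2)/\sqrt2$ we have $P=[-L,L]$, $Q=[-1,1]$ and $V=4L$. The function $f(z)=(z^2-L^2)/(2L)$ is a transport potential, and its graph lies in $\Omega=-\Omega$. Theorem 3.8(iii) gives

$$N^l(\varepsilon)=N^u(\varepsilon)=\Big\lceil\sqrt{2L/\varepsilon}\,\Big\rceil\qquad\text{for }0<\varepsilon<2L.$$

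So the smallest possible error with $N\ge2$ objectives is exactly $2L/N^2$. For $*=l$ it is attained by

$$\varphi_i(A)=\min\Big\{t+\frac{z^2}{2L}+\Big(\frac{4i-2}N-2\Big)z\ \Big|\ (z,t)\in A+C,\ |z|\le L\Big\},\qquad i=1,\dots,N.$$

For comparison, with $N$ optimally spaced functionals and the norm bound $L$, the estimate of [10, Theorem 3.15] is $4\sqrt2\,L\sin(\pi/(8N))$. The resulting numbers of objectives are as follows.

| $\varepsilon/L$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|
| from the estimate in [10] | 23 | 223 | 2222 | 22215 |
| optimal number $N^l(\varepsilon)$ | 5 | 15 | 45 | 142 |

In the second example $P$ and $Q$ have different shapes, so the transport potential is not quadratic.

**Example 4.2** Let $C=\mathbb R^3_+$ and $k^0=(1,1,1)^\top$, with coordinates $z=(y_1-y_3,y_2-y_3)$ and $t=y_3$. Then $Q$ is the standard triangle of area $1/2$. Let $P$ be the projection of the unit cube. It is the hexagon with vertices $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$, and both $P$ and $P^\circ$ have area $3$. On a tall cylinder over $P$, Theorem 3.8 gives for $*\in\{l,u\}$

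$$0.779<\frac{\sqrt6}\pi\le\liminf_{\varepsilon\downarrow0}\varepsilon N^*(\varepsilon)\le\limsup_{\varepsilon\downarrow0}\varepsilon N^*(\varepsilon)\le\frac{2\sqrt2}3<0.943.$$

For $*=l$ the upper bound is achieved with convexity preserved. For $*=u$, by Theorem 3.10(i), preserving convexity takes at least $1/(6\varepsilon^2)$ objectives whenever $\varepsilon\le\omega=2$.

## 5 Conclusion and Outlook

For convex image sets in a fixed convex body of $\mathbb R^m$, the guarantees of [10] can be obtained with $O(\varepsilon^{-(m-1)/2})$ objectives, and no choice of objectives for the whole class achieves a smaller order. The explicit functions of Proposition 3.2 already reach this order. For the lower-type relation they keep convex problems convex. For the upper-type and the set less relation, linear functionals have the best order among all vectorizations that preserve convexity.

Two questions remain open. For $m\ge3$ our bounds on the leading constant differ by the factor $\theta_{m-1}$, and we do not know whether $N^*(\varepsilon)/\nu(\varepsilon)$ converges. For bodies $\Omega$ that are not admissible, we have the order and the upper bound, but no lower bound with a comparable constant.
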